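# Axiomatizing the Composition of Modular Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moura and Damásio introduced two ways of composing answer set program modules that share output atoms. Relaxed composition $\uplus$ pools what the modules derive, and conservative composition $\otimes$ requires them to agree. We ask which algebraic laws relate the two operators. We answer this for ground normal modules with constraints under modular equivalence, with hidden atoms renamed apart at each use of a module.

If hidden atoms are unrestricted, every law follows from associativity and commutativity. If they are absent, or determined by the visible atoms, the laws are the identities of a four-element algebra, and recognizing them is P-complete. These laws have no finite axiomatization, even with conditional laws and with all binary operators obtained by varying the atomwise agreement test of $\otimes$. One ternary operator of that kind yields a complete system of twelve identities. If, in addition, all operands have the same outputs, twelve identities in $\uplus$ and $\otimes$ alone are complete.

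## 1 Introduction

The algebraic approach to modular logic programming builds large programs by applying operators to small ones (O'Keefe 1985; Mancarella and Pedreschi 1988). One of its attractions is that a module expression can be rearranged by general laws, without inspecting the modules. In answer set programming (ASP), the module union of Oikarinen and Janhunen (2008) is associative and commutative where defined, but it requires disjoint outputs. Moura and Damásio (2014) removed that requirement with two operators, $\uplus$ and $\otimes$. They observed that $\uplus$ is associative, commutative and idempotent, and has a unit.

Their motivating scenario needs both operators, so it is natural to ask how the two interact. The following example continues that scenario.

**Example 1.** Alice reads three car magazines $x,y,z$. She can pool their safety reports by forming $x\uplus y\uplus z$, or demand agreement by forming $x\otimes y\otimes z$. To save work, she compares only $x$ with $y$ and $y$ with $z$, relying on
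$$x\otimes y\otimes z=(x\otimes y)\uplus(y\otimes z).\tag{1}$$
This is correct if the magazines consist of facts and review the same cars. It fails if $x$ and $z$ disagree about a car that $y$ has not reviewed. Can Alice be given a finite list of laws that justifies every correct rearrangement? ∎

The answer depends on what the modules may hide and on whether their outputs may differ.

**(1) Unrestricted hidden atoms.** The only laws are the consequences of associativity and commutativity of each operator (Theorem 1).

**(2) Hidden atoms absent or determined by the visible ones.** The laws are the identities of a four-element algebra (Theorem 2) and can be recognized in polynomial time (Theorem 5). No finite list generates them, even with other binary operators built in the manner of $\otimes$ (Theorem 3). One ternary operator built in that manner makes a finite list possible (Theorem 4a).

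**(3) As in (2), with the same outputs in all operands.** A finite list exists without any auxiliary operator (Theorem 4b).

We know of no earlier completeness or incompleteness theorem for these operators. Section 2 recalls the framework. Section 3 reduces composition to a calculation with votes and settles case (1). Section 4 treats the other two cases, and Section 5 discusses related work. All proofs are in the appendix.

## 2 Modules and Their Composition

### 2.1 Programs and modules

A program is a finite set of ground rules
$$a\leftarrow b_1,\dots,b_m,\mathit{not}\ c_1,\dots,\mathit{not}\ c_n$$
and constraints, which have $\bot$ in place of $a$. The reduct $R^M$ is obtained by dropping the constraints and the rules with some $c_i\in M$, and then deleting the remaining negative literals. We write $LM$ for the least model.

**Definition 1 (Module).** A module $\mathcal P=\langle R,I,O,H\rangle$ consists of pairwise disjoint finite sets of input, output and hidden atoms, and a program $R$ over $At(\mathcal P)=I\cup O\cup H$ with no head in $I$. A set $M\subseteq At(\mathcal P)$ is a *stable model*, written $M\in AS(\mathcal P)$, if it violates no constraint and
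$$M=LM\bigl(R^M\cup\{a.\mid a\in M\cap I\}\bigr).$$

### 2.2 Modular equivalence and hidden atoms

The atoms of $I\cup O$ are *visible*. Two modules are *modularly equivalent*, $\mathcal P\equiv_m\mathcal Q$, if they have the same inputs and outputs and some bijection between their stable models preserves visible parts (Oikarinen and Janhunen 2008).

For $X\subseteq I\cup O$, take the rules with a hidden head whose visible body literals are true in $X$, and delete those literals. Call the resulting program $R_X$. The module has *enough visible atoms*, or is an *EVA module*, if every $R_X$ has exactly one stable model (Janhunen and Oikarinen 2007). This is the sense in which hidden atoms are determined by visible ones. Modules without hidden atoms are EVA modules, and so are modules whose hidden part is stratified.

### 2.3 Relaxed and conservative composition

Hidden atoms are private, so we give them fresh names whenever a module is used as an operand.

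**Definition 2 (Moura and Damásio 2014).** Let $\mathcal P_i=\langle R_i,I_i,O_i,H_i\rangle$. The *relaxed composition* is
$$\mathcal P_1\uplus\mathcal P_2=\langle R_1\cup R_2,\ (I_1\cup I_2)\setminus(O_1\cup O_2),\ O_1\cup O_2,\ H_1\cup H_2\rangle.$$
The *conservative composition* $\mathcal P_1\otimes\mathcal P_2$ is formed in the same way, with the following changes for each $a\in O_1\cap O_2$. The head $a$ is replaced by a fresh hidden atom $a^i$ in $R_i$, for $i=1,2$, and these rules are added:
$$a\leftarrow a^i.\qquad \bot\leftarrow a^i,\mathit{not}\ a.\qquad(i=1,2)$$
$$\bot\leftarrow a^1,\mathit{not}\ a^2.\qquad\bot\leftarrow a^2,\mathit{not}\ a^1.$$

The original definition assembles these rules from four modules and excludes positive cycles between them. We use the same rules whether or not such cycles occur. None of our counterexamples has a positive cycle, so the laws are unchanged if one considers only the instances defined in the original sense.

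### 2.4 Laws

**Definition 3 (Law).** Let $s,t$ be terms built from variables and composition operators. The identity $s=t$ is a *law* of a class of modules if every substitution of modules from the class makes $s$ and $t$ modularly equivalent. It is a law *for equal outputs* if this holds whenever all the substituted modules have the same set of outputs.

Laws cannot be checked by computing with the stable models of the operands. Moura and Damásio (2014, Lemma 2) show that $\equiv_m$ is not even a congruence for $\uplus$. With outputs $\{a,b\}$, the programs $\{a.\}$ and $\{a.\ \ \bot\leftarrow a,b.\}$ are equivalent, but composition with the fact $b$ distinguishes them.

## 3 Composition as Voting

### 3.1 Filtered compositions

Given an interpretation $M$, a module casts one of three *votes* on an atom $a$:

- $\ast$ (abstention), if $a$ is not one of its outputs;
- $1$, if $a$ is an output and heads one of its rules whose body is true in $M$;
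- $0$, otherwise.

Conservative composition rejects the pairs of votes $(0,1)$ and $(1,0)$. Rejecting other patterns gives a family of operators.

**Definition 4 (Filtered Composition).** A *filter* of arity $r$ is a set $F\subseteq\{\ast,0,1\}^r$ that does not contain $(\ast,\dots,\ast)$. Given $\mathcal P_1,\dots,\mathcal P_r$, a tuple $v\in F$ is *relevant* to an atom $a$ if $v_i=\ast$ holds exactly when $a\notin O_i$. The module $f_F(\mathcal P_1,\dots,\mathcal P_r)$ is formed like $\mathcal P_1\uplus\dots\uplus\mathcal P_r$, with two changes for each atom $a$ that has a relevant tuple.

1. For each $i$ with $a\in O_i$, replace the head $a$ in $R_i$ by a fresh hidden *copy* $a^i$. Add the *link* $a\leftarrow a^i$ and the constraint $\bot\leftarrow a^i,\mathit{not}\ a$.
2. For each relevant $v$, add a constraint whose body consists of the literals $a^i$ with $v_i=1$ and the literals $\mathit{not}\ a^i$ with $v_i=0$.

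There are 256 binary filters. The empty one gives $\uplus$, and $\{(0,1),(1,0)\}$ gives $\otimes$.

**Definition 5 (Vote Algebra).** The algebra $\mathbf 4$ has elements $\ast<0<1<\top$, where $\top$ stands for a *clash*. Its operations are
$$f_F(v_1,\dots,v_r)=\begin{cases}\top&\text{if }(v_1,\dots,v_r)\in F,\\ \max_i v_i&\text{otherwise.}\end{cases}$$
We write $\mathbf 3$ for the subalgebra $\{0,1,\top\}$.

The two original operators have these tables:
$$\begin{array}{c|cccc}\uplus&\ast&0&1&\top\\\hline\ast&\ast&0&1&\top\\0&0&0&1&\top\\1&1&1&1&\top\\\top&\top&\top&\top&\top\end{array}\qquad\qquad\begin{array}{c|cccc}\otimes&\ast&0&1&\top\\\hline\ast&\ast&0&1&\top\\0&0&0&\top&\top\\1&1&\top&1&\top\\\top&\top&\top&\top&\top\end{array}$$

We view terms as trees, whose *leaves* are the occurrences of variables.

**Lemma 1 (Evaluation).** Place modules at the leaves of a term $t$ built from filtered compositions. Let $\mathcal T$ be the resulting module, and let $\mathcal U$ be the relaxed composition of all the leaves. Then $\mathcal T$ and $\mathcal U$ have the same inputs and outputs. Restriction to $At(\mathcal U)$ maps $AS(\mathcal T)$ bijectively onto the set of those $M\in AS(\mathcal U)$ such that, for every output $a$, evaluating $t$ in $\mathbf 4$ on the leaves' votes on $a$ in $M$ does not give $\top$.

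The lemma makes no assumption about recursion within or between the modules.

### 3.2 Unrestricted hidden atoms

Two occurrences of one module may make different hidden choices and so cast different votes.

**Example 2.** Suppose a magazine $\mathcal P$ makes a hidden choice about whether a car has an airbag, and reports the car safe if it has one. Then $\mathcal P$ has two stable models. With hidden atoms renamed apart, $\mathcal P\uplus\mathcal P$ has four, so idempotence fails. ∎

**Theorem 1.** For terms $s,t$ in $\uplus$ and $\otimes$, the following are equivalent:

(a) $s=t$ is a law of all modules;

(b) $s=t$ is a law of all modules for equal outputs;

(c) $s=t$ follows from associativity and commutativity of $\uplus$ and of $\otimes$.

## 4 Axiomatizing Composition with Enough Visible Atoms

### 4.1 Reduction to four values

**Definition 6 (Fact Modules).** A *fact module* is a module $\langle R,\emptyset,O,\emptyset\rangle$ in which $R$ is either a set of facts or $\{\bot\leftarrow\}$. In the second case it is *inconsistent*. Fact modules form an algebra $\mathbf{Fact}$, in which $f_F(\mathcal P_1,\dots,\mathcal P_r)$ has outputs $\bigcup_iO_i$. It is inconsistent if some operand is, or if the tuple of votes on some atom belongs to $F$. Otherwise its facts are those of all the operands.

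The votes of a fact module do not depend on an interpretation, so this is well defined.

**Lemma 2.** Under a substitution of fact modules, two terms give modularly equivalent modules if and only if they have the same value in $\mathbf{Fact}$. In that case the two modules can also be exchanged inside any larger term without affecting modular equivalence.

**Theorem 2 (Four Values).**

(a) An identity between terms built from filtered compositions is a law of EVA modules if and only if it holds in $\mathbf 4$.

(b) An identity in $\uplus$ and $\otimes$ is a law of EVA modules for equal outputs if and only if it holds in $\mathbf 3$.

Both statements remain true for modules without hidden atoms in place of EVA modules.

In particular, laws may be applied inside larger terms, although $\equiv_m$ is not a congruence.

**Example 3.** Identity (1) holds in $\mathbf 3$ and fails in $\mathbf 4$ at $(x,y,z)=(1,\ast,0)$. Adding the summand $x\otimes z$ to its right side makes it a law of EVA modules. Another law is $x\uplus(x\otimes y)=x\otimes y$. Neither operator distributes over the other, as the assignment $(1,0,1)$ shows. ∎

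### 4.2 No finite axiomatization with binary operators

Write
$$u\triangleright w\quad\text{for}\quad u\otimes(u\uplus w).$$
On votes, this clashes exactly when $u=0$ and $w=1$. It therefore *checks $w$ against $u$*: on the outputs of $u$, whatever $w$ supports must be supported by $u$.

**Definition 7 (Ring Laws).** For $n\ge3$, take variables $x,y_1,\dots,y_n,z_1,\dots,z_n$, with indices read modulo $n$. Let
$$\gamma_n=\biguplus_{i=1}^n\Bigl(\bigl((y_i\uplus y_{i+1})\triangleright z_i\bigr)\uplus\bigl((y_i\uplus z_i)\triangleright x\bigr)\Bigr).$$
The *ring law* $L_n$ is
$$\gamma_n=\gamma_n\uplus\bigl((y_1\uplus\dots\uplus y_n)\triangleright x\bigr).$$

**Example 4.** Reviewers $y_1,\dots,y_n$ form a ring. Alice checks each editor $z_i$ against the pooled reports of $y_i$ and $y_{i+1}$. She checks a dealer $x$ against each pair $y_i,z_i$. The ring law says that the dealer has then been checked against all the reviewers together. Which two checks establish this for a given car depends on who reviewed it. ∎

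To allow more than equational reasoning, call $\forall x_1\dots\forall x_k\,\varphi$ a *$k$-variable principle* if it is true in $\mathbf{Fact}$ and $\varphi$ is a Boolean combination of equations between terms in binary filtered compositions. By Lemma 2, this covers every law and every conditional law of EVA modules in $k$ variables and these operators. It does so whether equality is read as $\equiv_m$ or as exchangeability inside all terms.

**Theorem 3 (No Finite Axiomatization).** Every $L_n$ is a law of EVA modules. If $n>2k\ge 2$, then $L_n$ is not a first-order consequence of the set of all $k$-variable principles.

**Corollary 1.** Fix any set of binary filtered compositions containing $\uplus$ and $\otimes$. Its laws, for EVA modules or for modules without hidden atoms, have no equational basis in a bounded number of variables. In particular, they have no finite basis.

Number the elements $\ast,0,1,\top$ as $0,1,2,3$. Then $\uplus$ becomes maximum and $\otimes$ becomes bitwise OR. Thus the identities of maximum and bitwise OR on two-bit integers have no finite basis either.

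### 4.3 Guarded composition

Example 4 suggests what is missing: a way to restrict a check to the cars that one reviewer has covered.

**Definition 8 (Guarded Composition).** We write $[g;u,w]$ for the ternary filtered composition with filter $\{(0,\ast,1),(0,0,1)\}$.

This operator pools three modules. On the outputs of the *guard* $g$, it requires that whatever $w$ supports be supported by $g$ or by $u$.

Let $s\le t$ abbreviate the identity $s\uplus t=t$. Consider the following axioms, where $c$ stands for $[g';u',w']$ and $\bar c$ for $g'\uplus u'\uplus w'$.

- **(A1)** $\uplus$ is associative, commutative and idempotent.
- **(A2)** $u\otimes w=[u;u,w]\uplus[w;w,u]$.
- **(A3)** $g\uplus u\uplus w\le[g;u,w]$.
- **(A4)** $[g\uplus c;u,w]=[g\uplus\bar c;u,w]\uplus c$, and likewise in the second and third arguments.
- **(A5)** $[g\uplus h;u,w]=[g;u\uplus h,w]\uplus[h;u\uplus g,w]$.
- **(A6)** $[g;u,v\uplus w]=[g;u,v]\uplus[g;u,w]$.
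- **(A7)** $[g;u\uplus w,w]=g\uplus u\uplus w$.
- **(A8)** $[g;u,w]\le[g;u,v]\uplus[g;v,w]$.

Axioms (A1) and (A4) each contain three identities, so there are twelve in all.

**Theorem 4 (Completeness).**

(a) An identity in $\uplus$, $\otimes$ and guarded composition is a law of EVA modules if and only if it is derivable from (A1)–(A8) in equational logic.

(b) Replace every $[g;u,w]$ in these axioms by $(g\uplus u)\triangleright w$. The resulting twelve identities derive exactly the laws of $\uplus$ and $\otimes$ on EVA modules for equal outputs.

Hence three is the least arity of auxiliary filtered compositions that permits a finite axiomatization for EVA modules.

### 4.4 Complexity

The completeness proof also gives a decision procedure. Let $t$ be a term in $\uplus$ and $\otimes$. For each subterm $u\otimes w$, let $A$ and $B$ be the sets of variables of $u$ and $w$. Record the triples $(g,A,B)$ for $g\in A$ and $(g,B,A)$ for $g\in B$. Let $\Gamma_t$ be the set of all recorded triples. Define $cl^t_g(A)$ to be the least set $C\supseteq A$ such that
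$$(g,A',B')\in\Gamma_t\ \text{ and }\ A'\subseteq C\quad\text{imply}\quad B'\subseteq C.\tag{2}$$

**Theorem 5.** An identity $s=t$ in $\uplus$ and $\otimes$ is a law of EVA modules if and only if

1. $s$ and $t$ contain the same variables;
2. $B\subseteq cl^t_g(A)$ for every $(g,A,B)\in\Gamma_s$; and
3. $B\subseteq cl^s_g(A)$ for every $(g,A,B)\in\Gamma_t$.

For equal outputs the same criterion holds, with closures taken under all triples regardless of their first component. Both problems are P-complete under logarithmic-space reductions.

## 5 Conclusions and Future Work

We have determined the laws of relaxed and conservative composition under modular equivalence, both for EVA modules and for unrestricted modules. For EVA modules, the obstacle to a finite axiomatization is that outputs may overlap without coinciding. Requiring equal outputs removes the obstacle, and so does adding guarded composition.

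Axioms for module operators go back at least to Bergstra, Heering and Klop (1990) in algebraic specification. Moura and Damásio (2015) continued their own work with a treatment of positive cycles between modules. Antić (2021; 2026) studies algebraic laws for sequential and set-like operations on programs, which differ from the operators considered here. Theorems 3 and 4 parallel a known situation in process algebra. There, parallel composition has no finite axiomatization modulo bisimilarity (Moller 1990), and the auxiliary left merge of Bergstra and Klop (1984) is used to obtain one.

The table of $\otimes$ is the information join of Belnap (1977). Finite algebras without a finite basis have been known since Lyndon (1954), and recent examples include four-element semirings (Yue and Ren 2026). The algebra $(\mathbf 4,\uplus,\otimes)$ is not a semiring, by Example 3. It also lies outside the Birkhoff systems studied by Harding and Romanowska (2017), because $x\otimes(x\uplus y)=x\uplus(x\otimes y)$ fails at $(1,0)$.

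Several proof ideas are borrowed. Theorem 3 uses the classical method of constructing an algebra that fails a law although its subalgebras with few generators behave correctly (see Burris and Sankappanavar 1981). Cyclic families of dependencies serve a similar purpose in Casanova, Fagin and Papadimitriou (1984). For a fixed guard, (A6)–(A8) are a form of Armstrong's (1974) rules. The counting step in Theorem 1 resembles the characterization of bag equivalence of conjunctive queries (Chaudhuri and Vardi 1993). Its final step is the uniqueness of cotrees (Corneil, Lerchs and Stewart Burlingham 1981).

Three questions remain open here. The first is to find the laws of unrestricted modules when only the sets of visible parts of stable models are compared. The second is to add hiding and renaming as operators. The third is whether a natural binary operator outside Definition 4, such as overriding union, can replace guarded composition.

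## A Proofs

### Proof of Lemma 1

The statement about inputs and outputs follows from Definition 4. Each copy of an atom $a$ is created for an argument subterm $u$ of some node of $t$, and we denote it by $a^u$. By induction on $t$, the program of $\mathcal T$ consists of the rules of $\mathcal U$ with some heads changed, the links, and the added constraints. A rule with original head $a$ at leaf $i$ feeds a chain of links ending at $a$. This chain passes through exactly those copies $a^u$ for which $u$ contains $i$. Copies occur in bodies only in links and added constraints.

First ignore the added constraints. Let $N\subseteq At(\mathcal T)$ and $M=N\cap At(\mathcal U)$. The reduct of $\mathcal T$ with respect to $N$ depends only on $M$. Let $K$ be the least model of the reduct of $\mathcal U$ together with the input facts of $M$.

The corresponding least model for $\mathcal T$ consists of $K$ and those copies $a^u$ for which the reduct of some leaf of $u$ has a rule with head $a$ and body contained in $K$. Indeed, this set is closed under the rules, and each derivation in $\mathcal U$ can be repeated in $\mathcal T$ by following links.

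Let $m_u(a)$ be the maximum of the votes on $a$ in $M$ cast by the leaves of $u$. It follows that $N$ is stable if and only if $M\in AS(\mathcal U)$ and $N$ consists of $M$ and the copies $a^u$ with $m_u(a)=1$.

Now restore the added constraints. If $a^u\in N$, then a rule with head $a$ has a true body in $M$, so $a\in M$. Thus the constraints from item 1 of Definition 4 hold. Moreover, $m_u(a)=\ast$ exactly when $a$ is not an output of $u$. Hence an item 2 constraint for $a$ at a node $f_F(u_1,\dots,u_r)$ is violated exactly when
$$(m_{u_1}(a),\dots,m_{u_r}(a))\in F.$$
If this occurs at no node, every subterm $u$ evaluates to $m_u(a)\ne\top$. Otherwise a lowest such node evaluates to $\top$, and so does $t$. □

### Proof of Theorem 1

**(c) implies (a).** Both operations of $\mathbf 4$ are associative and commutative. So there is a bijection between the leaves of $s$ and $t$ that preserves variables and under which the terms agree on every assignment of votes to leaves. By Lemma 1, the stable models of both composites correspond to the same subset of $AS(\mathcal U)$.

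**(a) implies (b)** trivially.

**(b) implies (c).** For a term $t$, let $E_t$ be the family of sets $S$ of leaves such that $t$ does not clash when the leaves in $S$ vote $1$ and the others vote $0$.

Let $O=\{a_S\mid S\in E_s\}$. Choose a positive integer $w_{x,D}$ for each variable $x$ and each $D\subseteq O$. Define a module $\mathcal P_x$ with no inputs, outputs $O$, and hidden atoms $h_{D,\ell}$ for $D\subseteq O$ and $1\le\ell\le w_{x,D}$. Each hidden atom has one rule, whose body negates all the other hidden atoms. There are also the rules $a\leftarrow h_{D,\ell}$ for $a\in D$.

A stable model of the relaxed composition of the leaves chooses one hidden atom at each leaf, independently. Write $x_i$ for the variable at leaf $i$. By Lemma 1, the number of stable models of the composite $t$ is
$$\sum_d\ \prod_i w_{x_i,d(i)},$$
where $d$ ranges over the maps from leaves to subsets of $O$ such that $\{i\mid a\in d(i)\}\in E_t$ for all $a\in O$. By (b), the polynomials for $s$ and $t$ agree at all positive integer arguments. They are therefore identical.

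The map $d(i)=\{a_S\mid i\in S\}$ contributes to the polynomial for $s$. Some map $d'$ contributes the same monomial for $t$. Hence there is a variable-preserving bijection $\pi$ from the leaves of $s$ to those of $t$ with $d'(\pi(i))=d(i)$. The condition on $d'$ at $a_S$ says that $\pi(S)\in E_t$. Thus $\pi(E_s)\subseteq E_t$. Exchanging $s$ and $t$ gives $|E_t|\le|E_s|$, so $\pi(E_s)=E_t$.

It remains to recover a term from its family. For a leaf $i$, the family is $\{\emptyset,\{i\}\}$. Furthermore,
$$E_{u\uplus w}=\{S\cup S'\mid S\in E_u,\ S'\in E_w\},$$
$$E_{u\otimes w}=\{\emptyset\}\cup\{S\cup S'\mid\emptyset\ne S\in E_u,\ \emptyset\ne S'\in E_w\}.$$
The minimal nonempty members for $u\uplus w$ are those for $u$ together with those for $w$. For $u\otimes w$, they are the unions of one such member for $u$ and one for $w$. By induction, every leaf belongs to a minimal nonempty member. Also by induction, two distinct leaves belong to a common one exactly when their lowest common ancestor is labelled $\otimes$.

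Join such pairs of leaves by an edge. Then $\pi$ is an isomorphism between the graphs of $s$ and $t$. Use associativity to merge adjacent nodes with the same operator. If the root is $\uplus$, the graph is disconnected, and its components are the leaf sets of the arguments. If the root is $\otimes$, the graph is connected, and those leaf sets are the components of its complement. By induction, $s$ and $t$ differ only in the order and bracketing of arguments. □

### Proof of Lemma 2

Substitute fact modules into a term $t$. By induction, its value in $\mathbf{Fact}$ has the outputs of all the leaves. This value is inconsistent exactly when some leaf is inconsistent or $t$ clashes on some atom. Otherwise it is the relaxed composition of the leaves, and its vote on each atom is the value of $t$ on their votes.

By Lemma 1, replacing the subterm $t$ by this single fact module preserves modular equivalence in any surrounding term, including the trivial one. Finally, distinct fact modules are not modularly equivalent. Both assertions follow. □

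### Proof of Theorem 2

The fact modules
$$\langle\emptyset,\emptyset,\emptyset,\emptyset\rangle,\quad\langle\emptyset,\emptyset,\{a\},\emptyset\rangle,\quad\langle\{a.\},\emptyset,\{a\},\emptyset\rangle,\quad\langle\{\bot\leftarrow\},\emptyset,\{a\},\emptyset\rangle$$
form a subalgebra of $\mathbf{Fact}$ isomorphic to $\mathbf 4$. The last three have equal outputs and form a copy of $\mathbf 3$. Lemma 2 now gives both "only if" directions, using no hidden atoms.

Conversely, suppose that $s=t$ holds in $\mathbf 4$. The terms have the same set $V$ of variables. Otherwise, assigning $\top$ to a variable that occurs on one side only and $\ast$ to the rest would separate them. Substitute EVA modules $\mathcal P_x$. Let $\mathcal U_t$ be the relaxed composition of the leaves of $t$, and let $\mathcal U_V=\biguplus_{x\in V}\mathcal P_x$.

Take $M\in AS(\mathcal U_t)$ and a leaf $\langle R,I,O,H\rangle$, and put $X=M\cap(I\cup O)$. We claim that $M\cap H$ is a stable model of $R_X$. It is closed under $(R_X)^{M\cap H}$. If a proper subset $K$ were also closed, then $(M\setminus H)\cup K$ would be closed under the reduct of $\mathcal U_t$ and would contain the inputs of $M$. This contradicts the stability of $M$.

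By the EVA property, all occurrences of one variable therefore have the same hidden part in $M$, up to renaming. For an interpretation with this property, the reduct of $\mathcal U_t$ consists of renamed copies of the reducts in $\mathcal U_V$. Its least model with the input facts is obtained by duplicating the hidden parts of the corresponding least model for $\mathcal U_V$. Duplication is thus a bijection from $AS(\mathcal U_V)$ to $AS(\mathcal U_t)$. It preserves visible parts, and every occurrence of $x$ votes as $\mathcal P_x$ does.

The same holds for $s$. Since $s=t$ holds in $\mathbf 4$, Lemma 1 identifies the stable models of both composites with the same subset of $AS(\mathcal U_V)$. Both composites have the inputs and outputs of $\mathcal U_V$. This proves (a).

For (b), use $0$ in place of $\ast$ to show that the variables agree. With equal outputs, no leaf abstains on an output. The rest of the argument therefore needs the identity only in $\mathbf 3$. □

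### Proof of Theorem 3 and Corollary 1

Let $V$ be the set of variables of $L_n$, and let $Y=\{y_1,\dots,y_n\}$. A *profile* is a map $p:V\to\{\ast,0,1\}$. For nonempty $A\subseteq V$, put $p(A)=\max_{v\in A}p(v)$. Call $p$ *good* if $\gamma_n$ does not clash on it, that is, if for every $i$
$$p(\{y_i,y_{i+1}\})=0\ \Longrightarrow\ p(z_i)\ne1,\tag{3}$$
$$p(\{y_i,z_i\})=0\ \Longrightarrow\ p(x)\ne1.\tag{4}$$
Let $\mathcal G$ be the set of good profiles. Every profile that omits the value $0$, or omits the value $1$, is good.

**Step 1: $L_n$ is a law.** If $L_n$ failed in $\mathbf 4$, some good profile would have $p(Y)=0$ and $p(x)=1$. Choose $i$ with $p(y_i)=0$. Then (3) gives $p(z_i)\ne1$, and (4) gives $p(x)\ne1$, a contradiction. Theorem 2 now applies.

**Step 2: an algebra in which $L_n$ fails.** For nonempty $A,B\subseteq V$, let $W(A,B)$ consist of

- the pairs $(p(A),p(B))$ with $p\in\mathcal G$;
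- the pair $(0,1)$, if $A=Y$ and $x\in B$;
- the pair $(1,0)$, if $B=Y$ and $x\in A$.

The elements of the algebra $\mathbf D_n$ are the pairs $(A,\varepsilon)$ with $\emptyset\ne A\subseteq V$ and $\varepsilon\in\{\mathsf{ok},\mathsf{fail}\}$. For a binary filter $F$, define
$$f_F\bigl((A,\varepsilon),(B,\delta)\bigr)=\begin{cases}(A\cup B,\mathsf{ok})&\text{if }\varepsilon=\delta=\mathsf{ok}\text{ and }W(A,B)\cap F=\emptyset,\\(A\cup B,\mathsf{fail})&\text{otherwise.}\end{cases}$$

Assign $(\{v\},\mathsf{ok})$ to each variable $v$. Since $n\ge3$, no argument of a $\otimes$ in $\gamma_n$ has variable set $Y$. At such a node, $W$ therefore contains only pairs arising from good profiles, and none of these clashes. So $\gamma_n$ evaluates to $(V,\mathsf{ok})$. The right side of $L_n$ evaluates to $(V,\mathsf{fail})$, because $(0,1)\in W(Y,Y\cup\{x\})$.

**Step 3: for $k$ given elements, one profile accounts for the extra pairs.** Take $k$ elements of $\mathbf D_n$, with first components $A_1,\dots,A_k$. Let $\mathcal S$ be the family of nonempty unions of these sets. Then $\mathcal S\times\{\mathsf{ok},\mathsf{fail}\}$ is a subalgebra containing the chosen elements.

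Put $N_j=Y\cup\{z_{j-1},z_j\}$. A set not contained in $Y$ is contained in at most two of the sets $N_j$. Since $n>2k$, we can choose $j$ so that every $A_i$ contained in $N_j$ is contained in $Y$. Taking unions gives
$$A\in\mathcal S\ \text{ and }\ A\subseteq N_j\quad\Longrightarrow\quad A\subseteq Y.\tag{5}$$
Let $q$ be the profile with value $0$ at $y_j$, value $\ast$ on the rest of $N_j$, and value $1$ outside $N_j$. We claim that
$$W(A,B)=\{(p(A),p(B))\mid p\in\mathcal G\cup\{q\}\}\qquad\text{for all }A,B\in\mathcal S.\tag{6}$$

Inclusion from left to right holds because $q(Y)=0$ and $q(x)=1$. For the converse, we must show that $(q(A),q(B))\in W(A,B)$.

If this pair contains no $1$, change every $1$ in $q$ to $\ast$. If it contains no $0$, change the $0$ in $q$ to $\ast$. In either case we obtain a good profile giving the same pair.

By symmetry, it remains to treat $q(A)=0$ and $q(B)=1$. Then $A\subseteq N_j$, so $A\subseteq Y$ by (5). There are three cases.

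*Case 1: $x\notin B$.* Change $q(x)$ to $\ast$. This does not change the pair, and (4) now holds for every $i$. The premise of (3) holds only for $i\in\{j-1,j\}$, and there $z_i$ has value $\ast$. So the new profile is good.

*Case 2: $x\in B$ and $A=Y$.* Then $(0,1)\in W(A,B)$ by definition.

*Case 3: $x\in B$ and $A\ne Y$.* Since $A$ is a nonempty proper subset of the ring, there is an $i$ with $y_i\in A$ and $y_{i+1}\notin A$. Let $p$ have value $0$ at $y_i$, value $\ast$ on $(A\setminus\{y_i\})\cup\{z_{i-1}\}$, and value $1$ elsewhere. Then $(p(A),p(B))=(0,1)$. A premise of (3) or (4) can hold only if its set contains $y_i$. The sets $\{y_i,y_{i+1}\}$ and $\{y_i,z_i\}$ have value $1$. For the remaining set $\{y_{i-1},y_i\}$, the conclusion holds because $p(z_{i-1})=\ast$. So $p$ is good.

This proves (6).

**Step 4: the subalgebra embeds in $\mathbf{Fact}$.** Take an atom $a_p$ for each $p\in\mathcal G\cup\{q\}$. For $A\in\mathcal S$, map $(A,\mathsf{ok})$ to the fact module with outputs $\{a_p\mid p(A)\ne\ast\}$ and facts $\{a_p\mid p(A)=1\}$. Its vote on $a_p$ is $p(A)$. Map $(A,\mathsf{fail})$ to the inconsistent fact module with the same outputs.

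This map is injective. Indeed, for each $v\in V$, the profile with $0$ at $v$ and $\ast$ elsewhere is good, so the outputs determine $A$.

The map also preserves each $f_F$. Outputs and facts combine correctly because $p(A\cup B)=\max(p(A),p(B))$. By (6), the votes of two consistent images lie in $F$ on some atom exactly when $W(A,B)\cap F\ne\emptyset$.

Thus any $k$ elements of $\mathbf D_n$ lie in a subalgebra that embeds in $\mathbf{Fact}$. Embeddings preserve and reflect quantifier-free formulas, so $\mathbf D_n$ satisfies every $k$-variable principle. It does not satisfy $L_n$, which proves the theorem.

For the corollary, a basis in at most $k$ variables would consist of $k$-variable principles, by Lemma 2. It could not imply the law $L_{2k+1}$. □

### Proof of Theorem 4

By Theorem 2, it suffices to axiomatize $\mathbf 4$ and $\mathbf 3$.

**Soundness.** Written as identities, all the axioms have the same variables on both sides. So we need only consider assignments of votes. Each side then either clashes or equals the maximum vote, and $[g;u,w]$ clashes exactly when
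$$g=0,\qquad u\ne1,\qquad w=1.$$
Axioms (A1)–(A3), (A6) and (A7) follow directly. In (A4), either $c=\top$ and both sides clash, or $c=\bar c$. Both sides of (A5) clash exactly when $\max(g,h)=0$, $u\ne1$ and $w=1$. In (A8), suppose $[g;u,w]$ clashes. Then $[g;u,v]$ clashes if $v=1$, and $[g;v,w]$ clashes otherwise.

**Normal form.** By (A1), a nonempty set of variables may stand for the $\uplus$-sum of its members. Let $t$ have variable set $V$, and eliminate $\otimes$ by (A2). By induction, $t$ is provably equal to the sum of $V$ and the terms $[G;A,B]$, where $G,A,B$ are the variable sets of the three arguments at a guarded node. In the inductive step, (A4) moves each guarded summand $c$ out of an argument. The remainder $\bar c$ is absorbed by the variable set of that argument. Then (A3) supplies the summand $V$.

Next we have
$$[G;A,B]=\biguplus_{g\in G}[g;A\cup G,B].$$
For $|G|=1$, this is (A5) with $h=g$. The general case follows by induction from (A5). We have therefore derived
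$$t=V\uplus\biguplus_{(g,A,B)\in\Gamma_t}[g;A,B],\tag{7}$$
where $\Gamma_t$ is a set of triples with $g\in A\subseteq V$ and $\emptyset\ne B\subseteq V$. For terms in $\uplus$ and $\otimes$, it is the set defined in Section 4.4. In general, define $cl^t_g$ from it by (2).

**Claim.** For $g\in A\subseteq V$ and $\emptyset\ne B\subseteq V$, the following are equivalent:

(i) $[g;A,B]\le t$ is derivable;

(ii) $[g;A,B]\le t$ holds in $\mathbf 4$;

(iii) $B\subseteq cl^t_g(A)$.

Soundness shows that (i) implies (ii).

Suppose (iii) fails, and put $C=cl^t_g(A)$. Assign $0$ to $g$, $\ast$ to the rest of $C$, and $1$ to all other variables. Then $[g;A,B]$ clashes. A summand $[g';A',B']$ of (7) can clash only if $g'=g$, $A'\subseteq C$ and $B'\not\subseteq C$. This is excluded by (2). So $t$ does not clash, and (ii) fails.

To show that (iii) implies (i), call a nonempty set $C\subseteq V$ *reached* if $[g;A,C]\le t$ is derivable. Then:

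- $A$ is reached, by (A7).
- A nonempty subset $C'$ of a reached set $C$ is reached. Indeed, (A7) gives $[g;C,C']=g\uplus C\le t$, and (A8) applies.
- If $A'$ is reached and $(g,A',B')\in\Gamma_t$, then $B'$ is reached, by (7) and (A8).
- The union of two reached sets is reached, by (A6).

Hence $cl^t_g(A)$ and all its nonempty subsets are reached. This proves the claim.

**Completeness for (a).** Suppose $s=t$ holds in $\mathbf 4$. The terms have the same variables, and each guarded summand in the normal form of $s$ is below $t$ in $\mathbf 4$. By the claim, $s\le t$ is derivable. By symmetry, so is $t\le s$, and hence $s=t$.

**Completeness for (b).** The algebra $\mathbf 3$ also satisfies
$$[g;u,w]=(g\uplus u)\triangleright w.\tag{8}$$
So the rewritten axioms hold in $\mathbf 3$. Add (8) to (A1)–(A8). We show that the claim holds for $\mathbf 3$, with closure taken under all triples of $\Gamma_t$.

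If $B$ is not contained in this closure, assign $0$ to the closure and $1$ elsewhere. As before, $[g;A,B]$ clashes and $t$ does not.

For the other direction, one further step is needed. Let $C\supseteq A$ be reached, and let $(g',A',B')\in\Gamma_t$ with $A'\subseteq C$. By (A7), (A8) and (7), we derive $[g';C,B']\le t$. Since $g,g'\in C$, identity (8) gives
$$[g;C,B']=C\triangleright B'=[g';C,B'].$$
Thus $B'$ is reached, by (A8).

As in (a), every identity of $\mathbf 3$ in $\uplus$ and $\otimes$ is now derivable from (A1)–(A8) and (8). Throughout such a derivation, replace guarded composition by the right side of (8). The uses of (8) become trivial, and what remains is a derivation from the twelve rewritten axioms. □

### Proof of Theorem 5

Both criteria follow from (7) and the two versions of the claim in the preceding proof. Each $\Gamma_t$ has polynomial size, and each closure is computed by forward chaining. So both problems are in P.

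For hardness, we use the fact that deciding whether an atom $x$ belongs to the least model of a propositional definite program is P-complete under logarithmic-space reductions (see Dantsin et al. 2001). Regard the atoms of the program as variables, take a fresh variable $g$, and form
$$t=g\uplus x\uplus\biguplus_{b\leftarrow A}\bigl((A\cup\{g\})\triangleright b\bigr),$$
with one summand for each rule $b\leftarrow A$. Consider the identity $t=t\uplus(g\triangleright x)$, which can be constructed in logarithmic space.

In either $\mathbf 4$ or $\mathbf 3$, this identity fails exactly when some assignment of votes has $g=0$ and $x=1$ and makes no summand of $t$ clash. Given $g=0$, no summand clashes exactly when the atoms with a value other than $1$ form a set closed under the program. Every closed set arises in this way, by assigning $0$ to its members and $1$ to the other atoms. So the identity holds if and only if every closed set contains $x$, that is, if and only if $x$ belongs to the least model. □
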